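# A Nearest-Point Proof of the Polar Reduction for Programs with a Reverse Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be lower semicontinuous on a compact set $G\subseteq\mathbb R^n$, let $T:\mathbb R^n\to\mathbb R^m$ be continuous, and let $D\subseteq\mathbb R^m$ be convex with an interior point $T(w)$. For $m=2$ and closed $D$, Thach, Burkard and Oettli proved that the problem $\min\{f(x):x\in G,\ T(x)\notin\operatorname{int}D\}$, if feasible, reduces to a quasiconcave minimization over the polar of $D-T(w)$. We give a short self-contained proof, valid for every $m$, in which an optimal point of the polar is read off from the shortest vector of a translated cone. The proof of the equivalence uses no separation theorem, no compactness of the polar and no semicontinuity of the reduced objective.

**Key words.** Reverse convex program, polar set, nearest point, global optimization.

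## 1. Introduction

Duality for minimization over the complement of a convex set has been studied by a number of authors (see, e.g., Singer [5], Thach [8], Tuy [10], Lemaire [2]). Thach, Burkard and Oettli [9] applied it to

$$\min\{f(x):x\in G,\ T(x)\notin\operatorname{int}D\},\tag{P}$$

where $G$ is compact, $f$ is lower semicontinuous (lsc), $T$ is continuous and $D$ is a closed convex set in the plane. Their main result, Theorem 2.1 of [9], assumes that (P) is feasible and that $T(w)\in\operatorname{int}D$ for a minimizer $w$ of $f$ on $G$. It says that a certain problem over the polar $E$ of $D-T(w)$ is solvable, has the same value as (P), and yields a solution of (P).

The argument in [9] is brief because it rests on three facts that are not proved there in detail:

- (a) every point outside $\operatorname{int}D$ can be separated from $D$ by means of an element of $E$;
- (b) $E$ is compact;
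- (c) the reduced objective, which is an optimal value function, is lsc.

Fact (a) contains the supporting hyperplane theorem and carries the difficulty.

Our aim is a complete proof that takes none of these facts as input. Starting from a minimizer of (P) makes (b) and (c) unnecessary. For (a), we form the shadow which the image of that minimizer casts when $D$ is the light source. The point of the closed shadow nearest to $T(w)$ then gives the solution of the reduced problem. Boundary points and exterior points of $D$ are treated alike, and the dimension plays no role.

The two devices involved are classical. Nearest points are a standard source of separating hyperplanes, also for closed cones (see, e.g., Semmes [4]). Passing to the cone generated by a convex set is familiar from the geometric Hahn–Banach theorem (Schaefer [3]), and Taherinassaj and Chen [7] use such a passage to prove the supporting hyperplane theorem. These are the closest precedents known to us; Soltan [6] surveys the subject from Minkowski onwards. Our contribution is only the arrangement of these devices into a direct proof of the reduction.

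Section 2 contains the whole proof. Section 3 adds a short proof of the other theorem of [9], on finite termination. Section 4 compares the argument with the known ones.

## 2. Reduction to a Problem over the Polar Set

Let $G\subseteq\mathbb R^n$ be compact, $f:G\to\mathbb R$ lsc, $T:\mathbb R^n\to\mathbb R^m$ continuous and $D\subseteq\mathbb R^m$ convex. Suppose that (P) is feasible, and fix any $w$ with $T(w)\in\operatorname{int}D$. The setting of [9] is the special case in which $m=2$, $D$ is closed and $w$ minimizes $f$ on $G$. Put

$$y(x):=T(x)-T(w),\qquad V:=D-T(w),\qquad E:=\{t\in\mathbb R^m:\langle t,v\rangle\le1\ \ \forall v\in V\}.$$

Then $0\in\operatorname{int}V$, and the reverse convex constraint reads $y(x)\notin\operatorname{int}V$. Let $h(t)$ be the value of

$$\inf\{f(x):x\in G,\ \langle t,y(x)\rangle\ge1\},\tag{$L_t$}$$

with $\inf\emptyset=+\infty$. The reduced problem is

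$$\min\{h(t):t\in E\}.\tag{$\tilde P$}$$

*The lower bound.* If $t\in E$ and $\langle t,y(x)\rangle\ge1$, then $\langle t,y(x)+\delta t\rangle>1$ for all $\delta>0$. The points $y(x)+\delta t$ thus lie outside $V$, so $y(x)\notin\operatorname{int}V$. Hence

$$\text{for } t\in E,\text{ every feasible point of }(L_t)\text{ is feasible for (P).}\tag{2.1}$$

*Attainment of the bound.* The feasible set of (P) is nonempty and compact, so (P) has a minimizer $\bar x$. Let $z:=y(\bar x)\notin\operatorname{int}V$, and define the shadow

$$S:=\{z+\lambda(z-v):\lambda\ge0,\ v\in V\}.$$

The convexity of $V$ gives it two properties.

First, $S$ misses $\operatorname{int}V$. Indeed, if $u=z+\lambda(z-v)\in\operatorname{int}V$, then $z=(u+\lambda v)/(1+\lambda)$ lies in $(\operatorname{int}V+\lambda v)/(1+\lambda)$. This is an open subset of $V$, contrary to $z\notin\operatorname{int}V$.

Second, for $\lambda>0$ and $v\in V$, translation by $\lambda(z-v)$ maps $S$, and hence its closure $\bar S$, into itself. Indeed, for $\mu\ge0$ and $v'\in V$,

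$$\mu(z-v')+\lambda(z-v)=(\mu+\lambda)\Big(z-\frac{\mu v'+\lambda v}{\mu+\lambda}\Big).$$

Now let $p$ be a point of least Euclidean norm in the nonempty closed set $\bar S$. By the first property, $p\ne0$. By the second, $|p+\lambda(z-v)|^2\ge|p|^2$ for all $\lambda>0$ and $v\in V$. The derivative at $\lambda=0$ is therefore nonnegative, that is,

$$\langle p,v\rangle\le\langle p,z\rangle\qquad\forall v\in V.\tag{2.2}$$

Taking $v=\delta p$ with a small $\delta>0$ shows that $\langle p,z\rangle>0$. So $\bar t:=p/\langle p,z\rangle$ belongs to $E$ by (2.2), and $\bar x$ is feasible for $(L_{\bar t})$ because $\langle\bar t,z\rangle=1$. Together with (2.1) this gives

$$h(\bar t)\le f(\bar x)=\inf(\mathrm P)\le h(t)\qquad\forall t\in E.$$

Thus $\bar t$ solves $(\tilde P)$, with value $\inf(\mathrm P)$. Finally, if $t^*$ is any solution of $(\tilde P)$ and $x^*$ solves $(L_{t^*})$, then $x^*$ is feasible for (P) by (2.1), and $f(x^*)=h(t^*)=\inf(\mathrm P)$. This completes the proof of the following result.

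**THEOREM 2.1** (cf. [9, Theorem 2.1]). *Under the assumptions made at the start of this section:*

(i) *the minimum in $(\tilde P)$ is attained;*

(ii) *(P) and $(\tilde P)$ have the same optimal value;*

(iii) *for every minimizer $t^*$ of $(\tilde P)$, every minimizer of $(L_{t^*})$ is a minimizer of (P).*

**REMARK 2.1.** Problem $(\tilde P)$ is the minimization of an lsc quasiconcave function over a compact convex set. This was not needed above, but it matters for algorithms, so we verify it.

The set $E$ is an intersection of closed half-spaces. If $V$ contains the closed ball of radius $r>0$ about $0$, then $|t|\le1/r$ on $E$. So $E$ is compact and convex.

Each feasible $(L_t)$ attains its infimum, so for $\alpha\in\mathbb R$

$$\{t:h(t)>\alpha\}=\{t:\langle t,u\rangle<1\ \ \forall u\in Y_\alpha\},\qquad Y_\alpha:=\{y(x):x\in G,\ f(x)\le\alpha\}.$$

This set is convex, and it is open because $Y_\alpha$ is compact. Hence $h$ is quasiconcave and lsc.

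## 3. Termination of the Solution Method

We keep the assumptions of Section 2. Algorithm 3.1 of [9] treats $(\tilde P)$ by outer approximation, and only the following features of it are needed here. Iteration $k$ produces a point $t^k$ in a fixed compact set $W_0$ and a feasible point $x^k$ of $(L_{t^k})$. The method stops as soon as $T(x^k)\notin D_\varepsilon$, where $D_\varepsilon$ is a prescribed closed subset of $\operatorname{int}D$.

**THEOREM 3.1** (cf. [9, Theorem 3.1]). *A method with these features stops after finitely many iterations, provided that all cluster points of $\{t^k\}$ lie in $E$.*

*Proof.* The set $C:=(T(G)\cap D_\varepsilon)-T(w)$ is a compact subset of $\operatorname{int}V$, so $\rho C\subseteq V$ for some $\rho>1$. Let $M>0$ bound $|y(x)|$ on $G$. If the method does not stop in iteration $k$, then $y(x^k)\in C$, and for every $t\in E$

$$M\,|t^k-t|\ \ge\ \langle t^k-t,\,y(x^k)\rangle\ \ge\ 1-1/\rho .$$

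An infinite run would therefore stay in $W_0$ at distance at least $(1-1/\rho)/M$ from $E$, and would have a cluster point outside $E$. $\square$

## 4. Discussion

No proof of Theorem 2.1 can bypass the existence of supporting hyperplanes. Let $V$ be closed and convex, with $0\in\operatorname{int}V$ and with a boundary point $z$. Take $n=m$, $G=\{0,z\}$, $f=0$, $T$ the identity, $w=0$ and $D=V$. Part (ii) then gives some $t\in E$ with $h(t)<\infty$, that is, with $\langle t,z\rangle\ge1$. Such a $t$ defines a hyperplane supporting $V$ at $z$. A comparison of proofs should therefore count this step, and Section 2 includes it.

The usual proof of the step (see, e.g., Chewi [1, Theorem 6.10]) first separates exterior points by projection. It then approximates the boundary point by a sequence of exterior points, normalizes the resulting normals, and passes to the limit along a convergent subsequence. Section 2 makes a single projection and has no second stage. This is possible because the origin is always exterior to the closed shadow, wherever $z$ lies outside $\operatorname{int}V$.

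The other standard route is the Helly–Hahn–Banach extension argument. It fixes a complementary direction, distinguishes cases by the sign of the new coordinate, and compares the resulting lower and upper bounds for a slope. For $m=2$ this is of about the same length as our derivation of (2.2), while for $m>2$ it also needs an induction. The shadow argument has no coordinates, cases or induction.

With either route inserted, the proof in [9] still needs facts (b) and (c) to obtain part (i). In Section 2 all three parts follow from the one vector $\bar t$, and the only existence theorem used is that of Weierstrass, for $\bar x$ and for $p$. The original proof was already short, so the gain lies in the number of steps and prerequisites of a complete argument, and not in a new principle of convexity.
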